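# Exact Sublinear Rates of the ISP Algorithm for Sparse Covariance Matrix Estimation with Eigenvalue Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The EC2 estimator of a sparse correlation matrix is computed by the iterative soft-thresholding and projection (ISP) algorithm. Liu, Wang and Zhao asked whether strong convexity makes this algorithm converge linearly. We show that it does not, and we determine the worst-case rate. If strict complementarity fails by $k\ge1$ dimensions, the squared error after $t$ iterations is $O(t^{-1-1/(2^k-1)})$. For every $k$ and every compact range of constant penalty parameters, we construct an instance on which the standard run has exactly this order. Thus no exponent larger than one holds for all instances. Linear convergence does hold for almost every input. Nevertheless, for $n$ Gaussian observations from our examples with $k\ge2$ and fixed tuning parameters, the slow phase lasts at least of order $n^{1-2^{-k}}$ iterations, with probability arbitrarily close to one.

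**Keywords and phrases:** covariance matrix estimation, eigenvalue constraint, alternating direction method of multipliers, strict complementarity, lower bound.

## 1. Introduction

We study the computation of sparse positive definite covariance estimators. Given a sample correlation matrix $S$, the EC2 estimator of Liu, Wang and Zhao (2014) is

$$
\widehat\Sigma=\operatorname*{argmin}_{\Sigma_{jj}=1,\ \Sigma\succeq\tau I}\ \frac12\|S-\Sigma\|_{\mathsf F}^2+\lambda\sum_{j\ne l}|\Sigma_{jl}|. \tag{1.1}
$$

It is computed by the ISP algorithm, an alternating direction method of multipliers (ADMM) that goes back to Bien and Tibshirani (2011). Xue et al. (2012) proposed a closely related estimator and algorithm, and the latter is still used as an inner solver (Zhao and Feng, 2026). Each iteration costs an eigendecomposition.

Liu et al. (2014, Remark 3.3) quote the general $O(1/t)$ guarantee for ADMM (He and Yuan, 2012) and ask whether strong convexity of (1.1) yields a linear rate. The problem looks favorable, since its solution is unique and the identity matrix is strictly feasible.

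We show that the answer is negative. Let $k$ be the number of dimensions by which strict complementarity fails, as defined in Section 2.2. Convergence is linear when $k=0$. For each $k\ge1$, the worst-case behavior of the iterates is

$$
\|\Sigma^{(t)}-\widehat\Sigma\|_{\mathsf F}^2\asymp t^{-1-\frac1{2^k-1}}. \tag{1.2}
$$

The successive exponents are $2,\ 4/3,\ 8/7,\ldots$. Each is attained by one fixed positive definite correlation matrix, from the standard starting point, at all large $t$.

Our results relate to earlier work as follows.

(1) Known linear rates for ADMM require more than strong convexity. Examples are a Lipschitz gradient (Deng and Yin, 2016), an error bound (Han et al., 2018) and, for linear semidefinite programs, strict complementarity (Kang et al., 2025). Our case $k=0$ is a result of this kind. The lower bounds show that some such hypothesis is necessary for (1.1).

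(2) Sturm (2000) proved Hölder error bounds for semidefinite systems. Such bounds give sublinear upper rates for projection and splitting methods (Drusvyatskiy et al., 2017; Borwein et al., 2017). Our upper bound follows this route, with an added argument for the last primal iterate. That argument is related to the residual bounds of Davis and Yin (2017) for restricted step sizes. A poor error bound does not by itself make a given trajectory slow. Our main contribution is to prove that the standard trajectory is slow.

(3) Slow trajectories are known in infinite dimensions (Davis and Yin, 2016), for planar problems built from a chosen convex function (Bauschke et al., 2016), and for alternating projections (Ochiai et al., 2024). In (1.1) only the data and tuning parameters can be chosen. We encode a degenerate matrix completion problem in the multipliers of (1.1). Completion problems with arbitrarily large singularity degree were constructed by Tanigawa (2017), and our chain of vectors is in that spirit.

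Section 2 reviews the algorithm. Section 3 constructs the examples, Section 4 states the convergence results, and Section 5 concludes. Proofs are collected in the appendices.

## 2. Notation and Background

For symmetric matrices, $\|\cdot\|$ is the Frobenius norm and $\langle\cdot,\cdot\rangle$ is the trace inner product. We write $M=M_+-M_-$ for the decomposition into positive and negative spectral parts, and $M=M_{\rm diag}+M_{\rm off}$ for the decomposition into diagonal and off-diagonal parts. The matrix $M_\Omega$ keeps only the entries in an index set $\Omega$. Euclidean length is $|\cdot|$.

Throughout, $S$ is symmetric with unit diagonal, $\lambda>0$ and $0<\tau<1$. Let $h(\Sigma)=\lambda\sum_{j\ne l}|\Sigma_{jl}|$ if $\Sigma$ has unit diagonal, and $h(\Sigma)=\infty$ otherwise. Its proximal map $\operatorname{prox}_{h/\rho}$ soft-thresholds off-diagonal entries at $\lambda/\rho$ and sets the diagonal to one. Let $\mathcal P(M)=\tau I+(M-\tau I)_+$ be the projection onto $\{M\succeq\tau I\}$.

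### 2.1. The ISP Algorithm

With penalty parameter $\rho>0$, the iteration is

$$
\begin{aligned}
\Sigma^{(t+1)}&=\operatorname{prox}_{h/\rho}\big(\Gamma^{(t)}+U^{(t)}/\rho\big),\\
\Gamma^{(t+1)}&=\mathcal P\Big(\frac{S+\rho\Sigma^{(t+1)}-U^{(t)}}{1+\rho}\Big),\\
U^{(t+1)}&=U^{(t)}+\rho\big(\Gamma^{(t+1)}-\Sigma^{(t+1)}\big).
\end{aligned}
$$

The *standard start* is $\Sigma^{(0)}=\Gamma^{(0)}=\operatorname{prox}_h(S)$ and $U^{(0)}=0$. Liu et al. (2014) recommend starting from this soft-thresholding estimator. The zero multiplier is the choice of Xue et al. (2012).

The parameter $\rho$ is constant during a run and lies in a fixed interval $[\rho_1,\rho_2]\subset(0,\infty)$. All constants below are uniform over this interval.

### 2.2. Multipliers and Complementarity Nullity

Put $A=\widehat\Sigma-\tau I$, and let $\Omega$ be its off-diagonal support. The polyhedron $\partial h(\widehat\Sigma)$ consists of the matrices $U$ with $U_\Omega=\lambda\operatorname{sign}(A_\Omega)$ and $|U_{jl}|\le\lambda$ for all $j\ne l$. The multipliers of the eigenvalue constraint form the set

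$$
\mathcal Z=\{Z\succeq0:\ ZA=0,\ S-\widehat\Sigma+Z\in\partial h(\widehat\Sigma)\}.
$$

It is nonempty by Slater's condition. Conversely, such a $Z$ certifies that a feasible $\widehat\Sigma$ is optimal. Following the terminology of Wei and Wolkowicz (2010), the *complementarity nullity* is

$$
k=\dim\ker A-\max_{Z\in\mathcal Z}\operatorname{rank}Z .
$$

For $k\ge1$ we write $p=2^k$ and $\beta=1/(p-1)$. For $t\ge1$, define

$$
Q_t=\rho\Sigma^{(t)}-U^{(t-1)},\qquad r_t=\|\Gamma^{(t)}-\Sigma^{(t+1)}\|,\qquad D_t=\operatorname{dist}(Q_t,\mathcal F),
$$

where $\mathcal F=\{(1+\rho)\widehat\Sigma-S-Z:Z\in\mathcal Z\}$.

## 3. Our Construction

We choose the solution and a multiplier first, and then read off the data. In both examples, $A=A_1\oplus A_2$ is positive semidefinite with diagonal $1-\tau$. The kernel of $A_1$ is spanned by a constant unit vector $v$. Vectors and matrices on one block are extended by zeros. We take

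$$
Z^*=\lambda vv^T+Z_2,\qquad K=(vu^T+uv^T)/\sqrt2 ,
$$

where $Z_2\succeq0$ and the unit vector $u$ are supported on the second block, with $AZ_2=0$ and $Au=Z_2u=0$. For small $s>0$, the data matrix is

$$
S=\tau I+A+\lambda\operatorname{sign}(A_\Omega)-Z^*_{\rm off}+sK. \tag{3.1}
$$

Any $\tau\in(0,1)$ is allowed. We fix any $\lambda>0$ such that

$$
2d\lambda<\tau,\qquad (1+1/\rho_1)\lambda<\min_{(j,l)\in\Omega}|A_{jl}|, \tag{3.2}
$$

where $d$ is the dimension. The term $sK$ lies below the threshold and does not affect the solution. It is this term that the algorithm removes slowly.

### 3.1. An Example with Four Variables

Suppose $\rho_2<1$. Take

$$
A_1=A_2=(1-\tau)\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad Z_2=0,\qquad u=(0,0,1,1)^T/\sqrt2 .
$$

Then $S_{12}=-(1-\tau+3\lambda/2)$ and $S_{34}=-(1-\tau+\lambda)$. The four correlations between the two pairs equal $s/\sqrt8$.

### 3.2. An Example for Every Nullity

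Fix $k\ge1$ and an integer $B\ge3$ with $B>1+2\rho_2^2$. Let $A_1$ be $(1-\tau)/2$ times the Laplacian of the cycle on $B$ vertices.

For the second block, consider a graph with vertices $b_1,b_2,b_3,a_1,\ldots,a_k$. Indices of $b$ are read modulo $3$, and $a_{k+1}$ means $b_{k+1}$. The edges are the three pairs among the $b_i$, together with $\{a_j,a_{j+1}\}$ and $\{a_j,b_j\}$ for $1\le j\le k$. Place the vertices in $\mathbb R^3$ by letting $b_1^*,b_2^*,b_3^*$ be the standard basis and setting

$$
a_j^*=a_{j+1}^*+b_j^*,\qquad j=k,\ldots,1 .
$$

Let $P\in\mathbb R^{(k+3)\times3}$ have these vectors as rows, and put $Y^*=PP^T$.

Introduce one variable for each vertex and each edge, $3k+6$ in total. Let $L$ be the matrix of the quadratic form

$$
\sum_{\text{edges }\{i,j\}}(x_i+x_j-x_{ij})^2,
$$

and set $A_2=(1-\tau)L_{\rm diag}^{-1/2}LL_{\rm diag}^{-1/2}$. Its kernel is the range of the injective map $V$ that extends vertex values by $x_{ij}=x_i+x_j$ and then multiplies by $L_{\rm diag}^{1/2}$.

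Let $\iota\in\mathbb R^{k+3}$ be the coordinate vector of the vertex $a_1$. It is not in the range of $P$, because it vanishes on the $b_i$. Let $u$ be the normalized component of $V\iota$ orthogonal to the range of $VP$. Finally, put

$$
Z_2=\varepsilon VY^*V^T,\qquad \varepsilon=s^{4/3}.
$$

The dimension is $d=3k+6+B$. If $\rho_2\le1$, we may take $d=3k+10$.

**Proposition 3.1.** *Assume (3.2). For all sufficiently small $s>0$, the matrix (3.1) is a positive definite correlation matrix, the solution of (1.1) is $\tau I+A$, and $Z^*\in\mathcal Z$. The complementarity nullity is $1$ in Section 3.1 and $k$ in Section 3.2.*

*Proof.* See Appendix C. □

## 4. Convergence Properties

### 4.1. Upper Bounds

**Theorem 4.1.** *Consider any instance of (1.1) and any starting point. Put $E_t=\|\Gamma^{(t)}-\widehat\Sigma\|^2+\|\Sigma^{(t+1)}-\widehat\Sigma\|^2$ for $t\ge1$.*

*(a) We have $E_t\le CD_1^2/t$ and $r_t\le CD_1/t$, where $C$ depends only on $\rho_1,\rho_2$.*

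*(b) If $k=0$, then $D_t^2+E_t\le C\exp(-ct)$.*

*(c) If $k\ge1$, then $E_t\le Ct^{-1-\beta}$ and $r_t^2\le Ct^{-2-\beta}$.*

*In (b) and (c), the positive constants may depend on the instance and the starting point.*

*Proof.* See Appendix B. □

**Proposition 4.2.** *For fixed $d,\lambda,\tau$, Lebesgue-almost every $S$ has $k=0$. If $d\le3$, ISP converges linearly for every $S$.*

*Proof.* See Appendix B. □

### 4.2. Lower Bounds

Our main result shows that Theorem 4.1(c) is sharp for every $k$.

**Theorem 4.3.** *Take either example of Section 3, with (3.2) in force and with $\rho_2<1$ in Section 3.1. Fix a sufficiently small $s>0$. There are $c,C,t_*>0$ such that, for every $\rho\in[\rho_1,\rho_2]$, ISP from the standard start satisfies*

$$
c\,t^{-1-\frac1{2^k-1}}\le\|\Sigma^{(t)}-\widehat\Sigma\|^2\le C\,t^{-1-\frac1{2^k-1}}\qquad\text{for all }t\ge t_* .
$$

*The same bounds hold for $\Gamma^{(t)}$.*

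*Proof.* See Appendix D. □

In particular, for $\rho<1$, four is the smallest dimension in which linear convergence fails. As the dimension grows, the worst-case exponent tends to one exponentially fast.

**Corollary 4.4.** *Fix $\rho\le1$ and $d\ge13$. Let $\alpha_d$ be the supremum of the $\alpha$ for which the standard run satisfies $\|\Sigma^{(t)}-\widehat\Sigma\|^2=O(t^{-\alpha})$ on every $d$-dimensional instance, with instance-dependent constants. Then*

$$
\frac1{2^{d-1}-1}\le\alpha_d-1\le\frac1{2^{\lfloor(d-10)/3\rfloor}-1}.
$$

Liu et al. (2014, equation (3.8)) stop as soon as $\|\Sigma^{(t+1)}-\Sigma^{(t)}\|^2$ and $\|\Sigma^{(t+1)}-\Gamma^{(t+1)}\|^2$ are both at most $\mathrm{tol}\cdot\|\Sigma^{(t)}\|^2$. The squared error can then be nearly as large as $\sqrt{\mathrm{tol}}$.

**Corollary 4.5.** *In the setting of Theorem 4.3, for all sufficiently small $\mathrm{tol}$, the output of this rule has squared error at least $c\cdot\mathrm{tol}^{\,2^k/(2^{k+1}-1)}$.*

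*Proof.* Both corollaries are proved in Appendix E. □

### 4.3. Random Data

A sample correlation matrix of $n>d$ nondegenerate Gaussian observations has a density. By Proposition 4.2, ISP then converges linearly almost surely. The linear phase may, however, begin very late.

**Theorem 4.6.** *Let $S,\lambda,\tau$ be as in Theorem 4.3, with $k\ge2$. Run ISP from the standard start on the sample correlation matrix of $n$ independent $N(0,S)$ observations, and let $\widehat\Sigma_n$ be the corresponding solution. There are $c,t_*>0$ and, for each $\delta>0$, a constant $c_\delta>0$, none depending on $n$, such that with probability at least $1-\delta$,*

$$
\|\Sigma^{(t)}-\widehat\Sigma_n\|^2\ge c\,t^{-1-\beta}\qquad\text{for all } t_*\le t\le c_\delta\, n^{1-2^{-k}} .
$$

*Proof.* See Appendix E. □

Here $\widehat\Sigma_n$ is within $O_P(n^{-1/2})$ of $\widehat\Sigma$. By Theorem 4.1(a), $O(n)$ iterations reduce the optimization error to $n^{-1/2}$. Theorem 4.6 shows that no smaller power of $n$ suffices for all populations.

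## 5. Conclusions

Strong convexity and strict feasibility do not make ISP linearly convergent. Its worst-case rate among instances with complementarity nullity $k\ge1$ is exactly (1.2). The sublinear inputs form a null set, but nearby inputs stay slow for a polynomially long time.

The lower bounds concern a constant penalty parameter, and Theorem 4.6 keeps $\lambda$ fixed as $n$ grows. We make no claim about adaptive penalties or about $\lambda$ tending to zero with $n$.

## Appendix A: Two Basic Lemmas

We use the Douglas–Rachford form of ADMM (Eckstein and Bertsekas, 1992). Given data $S$ and a state $Q$, define

$$
\begin{gathered}
M=S+Q-(1+\rho)\tau I,\qquad \Gamma=\tau I+\frac{M_+}{1+\rho},\qquad Z=M_-,\\
U=\rho\Gamma-Q=S-\Gamma+Z,\qquad \Sigma=\operatorname{prox}_{h/\rho}(\Gamma+U/\rho),\\
G=\Gamma-\Sigma,\qquad W=U+\rho G,\qquad T_S(Q)=Q-\rho G=\rho\Gamma-W .
\end{gathered}
$$

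Then

$$
Z(\Gamma-\tau I)=0,\qquad W\in\partial h(\Sigma),\qquad \Gamma=\mathcal P(S-U),\qquad Q=(1+\rho)\Gamma-S-Z. \tag{A.1}
$$

At $Q=Q_t$ we have $(\Gamma,U,\Sigma)=(\Gamma^{(t)},U^{(t)},\Sigma^{(t+1)})$ and $Q_{t+1}=T_S(Q_t)$. At any $Q\in\mathcal F$ we have $\Gamma=\Sigma=\widehat\Sigma$, so $Q$ is a fixed point.

**Lemma A.1.** *For any two pairs $(S,Q)$ and $(S',Q')$,*

$$
\|T_S(Q)-T_{S'}(Q')\|^2+\rho\|\Gamma-\Gamma'\|^2+\rho^2\|G-G'\|^2\le\|Q-Q'\|^2+\rho\|S-S'\|^2 .
$$

*Proof.* Let $\delta$ denote differences between the two pairs. Since $\delta Q=\delta T+\rho\,\delta G$ and $\rho\,\delta G=\delta W-\delta U$,

$$
\|\delta Q\|^2-\|\delta T\|^2-\rho^2\|\delta G\|^2
=2\rho\langle\delta G,\rho\,\delta\Gamma-\delta W\rangle
=2\rho\big(\langle\delta\Sigma,\delta W\rangle-\langle\delta U,\delta\Gamma\rangle\big).
$$

By (A.1), $\langle\delta\Sigma,\delta W\rangle\ge0$ and $\langle\delta Z,\delta\Gamma\rangle\le0$. The last expression is therefore at least

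$$
2\rho\big(\|\delta\Gamma\|^2-\langle\delta S,\delta\Gamma\rangle\big)\ge\rho\big(\|\delta\Gamma\|^2-\|\delta S\|^2\big).\qquad\square
$$

Fix $S$ and its solution $\widehat\Sigma$. For a state $Q$ processed with possibly different data $\widetilde S$, define $e\ge0$ by

$$
e^2=\|\Gamma-\widehat\Sigma\|^2+\rho\|G\|^2 .
$$

Along a run we write $e_t$. Let $\Pi$ be the orthogonal projection onto $\ker A$.

**Lemma A.2.** *Let $Q$ and $\widetilde S$ be bounded, and let $e$ be sufficiently small. Then $\bar Z=\Pi Z\Pi$ satisfies*

$$
\|Z-\bar Z\|\le Ce,\qquad \operatorname{dist}\big(\widetilde S-\widehat\Sigma+\bar Z,\ \partial h(\widehat\Sigma)\big)\le Ce .
$$

*The constant and the smallness requirement depend only on $A,\rho_1,\rho_2$ and the bounds.*

*Proof.* By (A.1), $ZA=Z(\widehat\Sigma-\Gamma)=O(e)$. Hence $Z(I-\Pi)=O(e)$, which gives the first claim. For small $e$, the matrices $\Sigma$ and $\widehat\Sigma$ have the same signs on $\Omega$. Thus $W\in\partial h(\Sigma)\subset\partial h(\widehat\Sigma)$. Finally, $W=\widetilde S-\widehat\Sigma+\bar Z+O(e)$. □

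## Appendix B: Proof of Theorem 4.1 and Proposition 4.2

We use the bound of Hoffman (1952): if two polyhedra meet, the distance to their intersection is at most a constant times the sum of the distances to each. The next lemma is the argument of Sturm (2000), with a polyhedron in place of an affine space.

**Lemma B.1.** *Let $\mathcal H$ be a polyhedron of symmetric $m\times m$ matrices. Suppose its positive semidefinite part $\mathcal H_+$ is nonempty, with maximal rank $m-k$. For bounded $Y\succeq0$,*

$$
\operatorname{dist}(Y,\mathcal H_+)\le C\operatorname{dist}(Y,\mathcal H)^{2^{-k}} .
$$

*Proof.* Put $\eta=\operatorname{dist}(Y,\mathcal H)$. If $k=0$, then $\mathcal H$ contains some $Y_0\succeq cI$ with $c>0$. The nearest point $Y_1\in\mathcal H$ satisfies $Y_1\succeq-\eta I$. Hence $(cY_1+\eta Y_0)/(c+\eta)$ lies in $\mathcal H_+$ and is within $C\eta$ of $Y$.

If $k\ge1$, separating $\mathcal H$ from the positive definite cone gives a nonzero $H\succeq0$ with $\langle H,\cdot\rangle\le0$ on $\mathcal H$. Thus $\mathcal H_+$ lies in the space $\mathcal L$ of symmetric matrices with range in $\ker H$. Also $\langle H,Y\rangle\le C\eta$. Since $Y\succeq0$ is bounded, it is within $C\sqrt\eta$ of its compression to $\ker H$. By Hoffman's bound, this compression is within $C\sqrt\eta$ of $\mathcal H\cap\mathcal L$. Apply induction on $\ker H$, where $k$ has dropped by at least one. □

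**Proof of Theorem 4.1.**

*Step 1: distance to the fixed points.* Lemma A.1, applied with the nearest point of $\mathcal F$, gives

$$
\rho e_t^2\le D_t^2-D_{t+1}^2\le2\rho D_tr_t. \tag{B.1}
$$

The second inequality uses $\|Q_{t+1}-Q_t\|=\rho r_t$. Lemma A.1 also shows that $Q_t$ is bounded.

Let $\mathcal H=\{Z:ZA=0,\ S-\widehat\Sigma+Z\in\partial h(\widehat\Sigma)\}$, viewed as a polyhedron of matrices on $\ker A$. By Lemma A.2 and Hoffman's bound, $\operatorname{dist}(\bar Z,\mathcal H)\le Ce_t$ when $e_t$ is small. Lemma B.1 and (A.1) then give

$$
D_t\le Ce_t^{2^{-k}}. \tag{B.2}
$$

When $e_t$ is not small, (B.2) follows from boundedness. Therefore $D_{t+1}^2\le D_t^2-c(D_t^2)^{2^k}$. Since $E_t\le Ce_t^2$, this proves (b). For $k\ge1$, the quantity $(D_t^2)^{1-p}$ increases by at least $c(p-1)$ per step while $D_t>0$. Hence $D_t\le Ct^{-\beta/2}$.

*Step 2: residuals.* In this step constants depend only on $\rho_1,\rho_2$. Put $J_t=\Gamma^{(t+1)}-\Gamma^{(t)}$. Lemma A.1, applied to consecutive states, shows that $r_t$ is nonincreasing and that

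$$
\sum_{i\ge t}\|J_i\|^2\le\rho r_t^2 . \tag{B.3}
$$

Consider the convex dual function

$$
\varphi(W)=h^*(W)+\max_{\Gamma\succeq\tau I}\big\{-\langle W,\Gamma\rangle-\tfrac12\|\Gamma-S\|^2\big\},
$$

where $h^*$ is the conjugate of $h$. By (A.1), $\zeta_t=\Sigma^{(t+1)}-\mathcal P(S-W_t)$ is a subgradient of $\varphi$ at $W_t$. From $U^{(t+1)}=W_t+\rho J_t$ and the nonexpansiveness of $\mathcal P$,

$$
\|\zeta_t+G_t\|\le(1+\rho)\|J_t\|,\qquad W_{t+1}-W_t=\rho(G_{t+1}+J_t).
$$

Consequently,

$$
\varphi(W_t)-\varphi(W_{t+1})\ge\langle\zeta_{t+1},W_t-W_{t+1}\rangle\ge\frac\rho2r_{t+1}^2-C\big(\|J_t\|^2+\|J_{t+1}\|^2\big).
$$

Let $Q^\circ\in\mathcal F$ be nearest to $Q_t$. The associated $W^\circ$ minimizes $\varphi$, because the corresponding subgradient is zero. Since $W$ is a Lipschitz function of $Q$,

$$
\varphi(W_t)-\min\varphi\le\|\zeta_t\|\,\|W_t-W^\circ\|\le Cr_tD_t .
$$

Summing the descent inequality and using (B.3) and $r_t\le D_t/\rho$, we get

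$$
t\,r_{2t}^2\le\sum_{i>t}r_i^2\le Cr_tD_t .
$$

Suppose $D_t\le\bar Dt^{-\gamma}$ with $0\le\gamma\le1$. Then $\omega_t=t^{1+\gamma}r_t/\bar D$ satisfies $\omega_1\le1/\rho$ and $\omega_{2t}^2\le C\omega_t$. It is therefore bounded along powers of two. Monotonicity gives $r_t\le C\bar Dt^{-1-\gamma}$ for all $t$, and (B.1) gives $e_t^2\le C\bar D^2t^{-1-2\gamma}$. Taking $\gamma=0$ proves (a), and taking $\gamma=\beta/2$ proves (c). □

**Proof of Proposition 4.2.** Drusvyatskiy and Lewis (2011) prove the following for a proper convex function $F$ on a Euclidean space. For almost every $S$, any minimizer $x$ of $F-\langle S,\cdot\rangle$ has $S$ in the relative interior of $\partial F(x)$.

Apply this to $F=\frac12\|\cdot\|^2+h$, restricted to $\{\Sigma\succeq\tau I\}$. Here

$$
\partial F(\widehat\Sigma)=\widehat\Sigma+\partial h(\widehat\Sigma)-\{Z\succeq0:ZA=0\}.
$$

The relative interior of a sum of convex sets is the sum of their relative interiors. So some multiplier has full rank on $\ker A$. The exceptional set is invariant under adding diagonal matrices, so it is also null among matrices with unit diagonal.

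Now let $d\le3$. If $\dim\ker A\le1$, the semidefinite cone on $\ker A$ is polyhedral, and Hoffman's bound applies. Otherwise $d=3$ and $A$ has rank one and no zero entries. Then $\mathcal H$ is a single point, since off-diagonal entries are prescribed and $ZA=0$ determines the diagonal. In both cases (B.2) holds with exponent one, and Step 1 gives linear convergence. □

## Appendix C: Proof of Proposition 3.1

Call a symmetric matrix $Y$, indexed by the vertices in Section 3.2, *$\eta$-close* if it differs from $Y^*$ by at most $\eta$ on the diagonal and on the edges. For each edge $\{i,j\}$, the entries of $VYV^T$ on the corresponding triangle of $\Omega$ are fixed positive multiples of $Y_{ij}$, $Y_{ii}+Y_{ij}$ and $Y_{jj}+Y_{ij}$. Hence

$$
\|(V(Y-Y^*)V^T)_\Omega\|\asymp\min\{\eta:\ Y\text{ is }\eta\text{-close}\}. \tag{C.1}
$$

The next lemma says that each link of the chain takes a square root of the error. Its constants depend only on $k$.

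**Lemma C.1.** *(a) Suppose vectors $b_i,a_j$ in a Euclidean space have an $\eta$-close Gram matrix, where $0\le\eta\le1$. Put $\xi_j=a_j-a_{j+1}-b_j$. Then $|\xi_1|\le C\eta^{1/p}$, and $|\xi_j|\le C\eta^{2/p}$ for $j\ge2$.*

*(b) For all small $y>0$, there is $P_y=P+O(y^2)$ such that $P_yP_y^T+y^2\iota\iota^T$ is $O(y^p)$-close.*

*Proof.* (a) In the expansion of $|\xi_j|^2$, every inner product except possibly $\langle a_{j+1},b_j\rangle$ belongs to a vertex or an edge. Since $\xi_j$ vanishes for the starred vectors,

$$
|\xi_j|^2=2\big(\langle a_{j+1},b_j\rangle-\langle a_{j+1}^*,b_j^*\rangle\big)+O(\eta).
$$

Moreover,

$$
a_j=\sum_{i=j}^{k+1}b_i+\sum_{i=j}^k\xi_i, \tag{C.2}
$$

and the $b_i$ are orthonormal up to $\eta$. Thus $|\xi_j|^2\le C\eta+C\sum_{i>j}|\xi_i|$. Downward induction gives $|\xi_j|\le C\eta^{2^{j-1}/p}$.

(b) Keep $b_i=b_i^*$. For small $\eta>0$, start from the auxiliary vector $a_{k+1}=\sqrt{1-\eta^2}\,b_{k+1}+\eta b_k$. Suppose $a_{j+1}\in\mathbb R^3$ has been constructed with

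$$
|a_{j+1}|=|a_{j+1}^*|,\qquad \theta_j:=\langle a_{j+1}-a_{j+1}^*,b_j\rangle>0,\qquad a_{j+1}-a_{j+1}^*=O(\theta_j).
$$

This holds for $j=k$, with $\theta_k=\eta$.

Because $\langle a_{j+1}^*,b_{j+1}\rangle\ge1$, the vectors $a_{j+1},b_j,b_{j-1}$ are uniformly linearly independent for small $\eta$. Let $\xi=O(\theta_j)$ be the vector in the span of $a_{j+1},b_j$ whose inner product with each of them is $-\theta_j$. Set

$$
a_j=a_{j+1}+b_j+\xi+y_jn_j,\qquad y_j=\sqrt{2\theta_j-|\xi|^2},
$$

where $n_j$ is a unit vector orthogonal to that span. Direct expansion shows that $|a_j|^2$, $\langle a_j,a_{j+1}\rangle$ and $\langle a_j,b_j\rangle$ equal their starred values.

For $j\ge2$, choose $n_j\in\mathbb R^3$ with $\langle n_j,b_{j-1}\rangle\ge c>0$. Then $\theta_{j-1}\asymp y_j\asymp\sqrt{\theta_j}$, and the induction continues. For $j=1$, choose $n_1$ in a fourth, orthogonal direction.

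The number $y=y_1\asymp\eta^{1/p}$ is continuous in $\eta$, so it takes all small positive values. Let the rows of $P_y$ be the $\mathbb R^3$-components of $b_1,b_2,b_3,a_1,\ldots,a_k$. They differ from the starred vectors by $O(\theta_1)=O(y^2)$. Replacing the auxiliary vector by $b_{k+1}$ changes one edge entry by $O(\eta)=O(y^p)$. □

**Proof of Proposition 3.1.** For small $s$, all entries of $Z^*$ and $sK$ are at most $\lambda/2$ in absolute value. So $S$ has unit diagonal and $S\succeq(\tau-2d\lambda)I\succ0$. With $\widehat\Sigma=\tau I+A$,

$$
S-\widehat\Sigma+Z^*=\lambda\operatorname{sign}(A_\Omega)+Z^*_{\rm diag}+sK\in\partial h(\widehat\Sigma). \tag{C.3}
$$

This certifies optimality. Every multiplier agrees with $Z^*$ on $\Omega$.

In Section 3.1, this forces the second block of a multiplier to vanish. The maximal rank is then $1$, while $\dim\ker A=2$.

In Section 3.2, (C.1) and Lemma C.1(a) with $\eta=0$ force the second block to be $Z_2$, of rank $3$. The first block has rank $1$. The maximal rank is therefore $4$, attained by $Z^*$, while $\dim\ker A=k+4$. □

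## Appendix D: Proof of Theorem 4.3

We show that fixed points for slightly different data form a long, thin valley in the direction $K$. The standard run enters this valley and can then move along it only slowly.

Let $Q^*=(1+\rho)\widehat\Sigma-S-Z^*$, and write $[w]=vw^T+wv^T$. Put $\mathcal N=\{0\}$ in Section 3.1 and $\mathcal N=\{[VP\gamma]:\gamma\in\mathbb R^3\}$ in Section 3.2. In both cases $K\perp\mathcal N$ and $\|K\|=1$. Decompose states orthogonally as

$$
Q=Q^*+N(Q)+x(Q)K+Q^\perp,\qquad N(Q)\in\mathcal N .
$$

In Lemmas D.1 and D.2, implied constants do not depend on $s$, and $o(\cdot)$ refers to $s\to0$.

**Lemma D.1.** *For small $s$, there are a function $R(x)=R_0x^p$, with $R_0>0$ depending on $s$, and a constant $C_2$ such that $800\rho_2R(x)^2\le x^2$ and the following hold for $0<x\le2s$.*

*(a) For each $N\in\mathcal N$ with $\|N\|\le2s$, there are data $S'$ with solution $\widehat\Sigma$, and a point $Q'$ of the corresponding set $\mathcal F$, such that*

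$$
\|S'-S\|\le R(x),\qquad \|Q'-Q^*-N-xK\|\le x/20 .
$$

*(b) If $\|Q-Q^*\|\le2s$, $\|\widetilde S-S\|\le R(x)$ and $e\le6R(x)$, then $\|Q^\perp\|\le x/40$ and $|x(Q)|\le C_2x$.*

*Proof.* Consider first Section 3.2. Take $R(x)=C_1\varepsilon(x/\sqrt\varepsilon)^p$, with $C_1$ fixed below. Since $s/\sqrt\varepsilon\to0$, we have $R(x)\le C_1x^2$. This gives the first assertion.

(a) Write $-N-xK=[V(P\gamma+x'\iota)]$, where $\gamma=O(s)$ and $x'=O(x)$. Put $y=C_0x/\sqrt\varepsilon$ and

$$
Z'=\lambda vv^T+[V(P_y\gamma+x'\iota)]+\varepsilon V(P_yP_y^T+y^2\iota\iota^T)V^T .
$$

By completing squares, $Z'\succeq0$ provided that

$$
\frac{|\gamma|^2}{\varepsilon}+\frac{x'^2}{\varepsilon y^2}\le\lambda .
$$

This holds for a large fixed $C_0$ and small $s$. Also $Z'A=0$.

Set $S'=S-(Z'-Z^*)_\Omega$. The matrix $S'-\widehat\Sigma+Z'$ agrees with (C.3) on $\Omega$, and its other off-diagonal entries are $O(s)$. So $\widehat\Sigma$ solves the problem with data $S'$, with multiplier $Z'$. By (C.1) and Lemma C.1(b), $\|S'-S\|=O(\varepsilon y^p)$, which fixes $C_1$. For $Q'=(1+\rho)\widehat\Sigma-S'-Z'$,

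$$
Q'-Q^*-N-xK=O\big(y^2s+\varepsilon y^2+R(x)\big)=x\,O(s^2/\varepsilon+s)=o(x).
$$

(b) Put $y=x/\sqrt\varepsilon$. By Lemma A.2, $\bar Z_\Omega=Z^*_\Omega+O(R(x))$. Write

$$
\bar Z=z_0vv^T+\sqrt\varepsilon\,[Vw]+\varepsilon VYV^T .
$$

Since $\bar Z\succeq0$, there are vectors $f,b_i,a_j$ such that $z_0=|f|^2$, the matrix $Y$ is the Gram matrix of the $b_i,a_j$, and $w$ lists their inner products with $f$.

The cycle entries give $z_0=\lambda+O(R(x))$. By (C.1), $Y$ is $O(y^p)$-close. Lemma C.1(a) and (C.2) now give

$$
Y=Y^*+O(y),\qquad w=P\gamma+\langle\xi_1,f\rangle\iota+O(y^2),\qquad \langle\xi_1,f\rangle=O(y),
$$

where $\gamma_i=\langle b_i,f\rangle$. By (A.1),

$$
Q-Q^*=-\sqrt\varepsilon\,[Vw]+O\big(R(x)+\varepsilon y\big).
$$

Since $[V\iota]\in\mathcal N+\mathbb RK$, we obtain $Q^\perp=O(R(x)+\varepsilon y+\sqrt\varepsilon y^2)=o(x)$ and $x(Q)=O(x)$.

For Section 3.1, take $R(x)=C_1x^2$. In (a), use the positive semidefinite matrix $Z'=\lambda vv^T-xK+x^2uu^T/(2\lambda)$, with $S'$ and $Q'$ defined as above. Both errors are $O(x^2)$. In (b), write $\bar Z=z_0vv^T+z_1[u]+z_2uu^T$. The entries on $\Omega$ give $z_0=\lambda+O(x^2)$ and $z_2=O(x^2)$. Hence $z_1^2\le z_0z_2=O(x^2)$, so $Q^\perp=O(x^2)$ and $x(Q)=O(x)$. □

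**Lemma D.2.** *At $t_0=\lceil s^{-1/2}\rceil$, the standard run satisfies $\|Q_{t_0}-Q^*-sK\|=o(s)$.*

*Proof.* Off-diagonal entries of $S$ outside $\Omega$ are at most $\lambda$ in absolute value. By (3.2),

$$
\Gamma^{(0)}=\widehat\Sigma-Z^*_\Omega,\qquad \Sigma^{(1)}=\Gamma^{(0)}-(\lambda/\rho)\operatorname{sign}(A_\Omega).
$$

Together with (C.3), this gives

$$
Q_1-Q^*=Z^*_{\rm diag}-\rho Z^*_\Omega+sK. \tag{D.1}
$$

Run ISP from the standard start on the first block of $S$ alone. This problem does not depend on $s$. Its only multiplier is $\lambda vv^T$, and its nullity is zero. Let $\Delta_t$ be the deviation of its state from the corresponding fixed point. By Theorem 4.1(b), $\Delta_t$ decays geometrically.

By the first block of (D.1), $\|\Delta_1\|^2$ equals $\lambda^2(1+\rho^2)/2$ in Section 3.1 and $\lambda^2(1+2\rho^2)/B$ in Section 3.2. Our assumptions and Lemma A.1 give $\|\Delta_t\|\le\lambda-c$ for all $t$, with $c>0$. The run is invariant under cyclic shifts, so $v$ is an eigenvector of every $\Delta_t$.

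The matrices $\bar Q_t=Q^*+sK+\Delta_t$ are block diagonal. They form an exact trajectory for the block diagonal data $S-sK$. Along it, the matrix $M$ of Appendix A is

$$
(1+\rho)A-Z^*+\Delta_t .
$$

This has eigenvectors $v$ and $u$, with eigenvalues $\mu_t\le-c$ and $0$. Restoring $sK$ to the data changes $M$ only on their span, where it becomes

$$
\begin{pmatrix}\mu_t&s/\sqrt2\\ s/\sqrt2&0\end{pmatrix}.
$$

The positive eigenvalue of this matrix is at most $s^2/(2c)$. So $\Gamma$ changes by $O(s^2)$. The next state is a Lipschitz function of $(Q,\Gamma)$, and hence $T_S(\bar Q_t)=\bar Q_{t+1}+O(s^2)$.

By (D.1), $Q_1-\bar Q_1=O(\|Z_2\|)=O(s^{4/3})$. Since $T_S$ is nonexpansive,

$$
\|Q_t-Q^*-sK\|\le\|\Delta_t\|+O(s^{4/3}+ts^2).
$$

At $t=t_0$ this is $o(s)$. □

Now fix $s$ so small that Lemma D.1 holds and the error in Lemma D.2 is at most $s/50$. From here on, constants may depend on $s$.

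**Lemma D.3.** *There are $c,c_1,\nu_0>0$ with the following property. If $\nu=\|\widetilde S-S\|\le\nu_0$, the standard run on $\widetilde S$ satisfies*

$$
e_t\ge c\,t^{-(1+\beta)/2}\qquad\text{for }t_0\le t\le t_{\max}:=c_1\nu^{-2/(1+\beta)} .
$$

*Here $t_{\max}=\infty$ when $\nu=0$.*

*Proof.* Call a state *aligned* if $x(Q)>0$ and $\|Q^\perp\|\le x(Q)/20$. By continuity in the data, for small $\nu_0$ we have $\|Q_{t_0}-Q^*-sK\|\le s/25$. Thus $Q_{t_0}$ is aligned, and we may assume $R(x(Q_{t_0}))\ge\nu$. For small $c_1$, Lemma A.1 gives

$$
\|Q_t-Q^*\|^2\le(26s/25)^2+\rho t\nu^2\le4s^2\qquad(t_0\le t\le t_{\max}).
$$

Suppose $t_i\le t_{\max}$, the state $Q_{t_i}$ is aligned, and $x=x(Q_{t_i})$ satisfies $R(x)\ge\nu$. Choose $S',Q'$ by Lemma D.1(a), with $N=N(Q_{t_i})$. Then $\|Q_{t_i}-Q'\|\le x/10$ and $\|\widetilde S-S'\|\le2R(x)$. Put

$$
m=\Big\lfloor\frac{x^2}{800\rho R(x)^2}\Big\rfloor\ge\frac{x^2}{1600\rho R(x)^2}.
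$$

For $0\le j\le2m$, Lemma A.1 gives

$$
\|Q_{t_i+j}-Q'\|^2+\rho\sum_{l=0}^{j-1}e_{t_i+l}^2\le\frac{x^2}{100}+8m\rho R(x)^2\le\frac{x^2}{50}.
$$

This has two consequences. First, $x(Q_{t_i+j})\ge(1-\frac17-\frac1{20})x\ge x/2$ for all these $j$. Second, some $j\in[m,2m)$ satisfies

$$
e_{t_i+j}^2\le\frac{x^2}{50\rho m}\le32R(x)^2 .
$$

Set $t_{i+1}=t_i+j$. If $t_{i+1}\le t_{\max}$, Lemma D.1(b) gives $\|Q_{t_{i+1}}^\perp\|\le x/40$. So this state is again aligned.

Since $t_{i+1}\ge m\ge cx^{2-2p}$, we also have

$$
x(Q_{t_{i+1}})\ge x/2\ge c\,t_{i+1}^{-\beta/2}.
$$

Now $p\beta=1+\beta$. Hence $R(x(Q_{t_{i+1}}))\ge\nu$ whenever $t_{i+1}\le t_{\max}$, provided $c_1$ is small. The construction therefore continues until it passes $t_{\max}$. Using the first consequence between consecutive times $t_i$, we conclude that

$$
x(Q_t)\ge c_3t^{-\beta/2}\qquad(t_0\le t\le t_{\max}),
$$

where $c_3>0$ does not depend on $c_1$.

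Finally, apply Lemma D.1(b) with $x=c_4t^{-\beta/2}$, where $0<c_4<\min(2s,c_3/C_2)$. Its conclusion $|x(Q_t)|\le C_2x$ is false. After reducing $c_1$, the hypothesis $\nu\le R(x)$ holds. Therefore $e_t>6R(x)$, as claimed. □

**Proof of Theorem 4.3.** The upper bounds follow from Proposition 3.1 and Theorem 4.1(c). Lemma D.3 with $\nu=0$ gives

$$
\|\Gamma^{(t)}-\widehat\Sigma\|^2+\rho r_t^2\ge ct^{-1-\beta}\qquad(t\ge t_0).
$$

By Theorem 4.1(c), $r_t^2=O(t^{-2-\beta})$. This proves the lower bound for $\Gamma^{(t)}$ at large $t$. Since $\|\Sigma^{(t+1)}-\Gamma^{(t)}\|=r_t$, it also holds for $\Sigma^{(t)}$. □

## Appendix E: Proof of Corollaries 4.4 and 4.5 and Theorem 4.6

**Proof of Corollary 4.4.** Since $A\ne0$, the nullity is at most $d-1$. Theorem 4.1 gives the first inequality. For the second, use Theorem 4.3 with $B=4$ and $k=\lfloor(d-10)/3\rfloor$. Append an identity block to reach dimension $d$. The iterates on that block stay equal to the identity. □

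**Proof of Corollary 4.5.** By (B.3), both differences in the stopping rule have norm $O(r_{t-1})$ for $t\ge2$. Also $\|\Sigma^{(t)}\|\ge1$. By Theorem 4.1(c), the rule stops by time $C\,\mathrm{tol}^{-1/(2+\beta)}$.

The two differences never vanish together. At $t=0$ we have $\Sigma^{(1)}\ne\Sigma^{(0)}$. For $t\ge1$, the equality $\Sigma^{(t+1)}=\Gamma^{(t+1)}$ would give $U^{(t+1)}=U^{(t)}$, and then $r_t=0$ by (A.1). The run would be constant from then on, contradicting Theorem 4.3.

The stopping time therefore exceeds $t_*$ for small $\mathrm{tol}$. Theorem 4.3 bounds the squared error below by $c\,\mathrm{tol}^{(1+\beta)/(2+\beta)}$, and $(1+\beta)/(2+\beta)=p/(2p-1)$. □

**Proof of Theorem 4.6.** Let $\widetilde S$ be the sample correlation matrix. With probability at least $1-\delta$, we have $\nu=\|\widetilde S-S\|\le C_\delta n^{-1/2}$. The solution map of (1.1) is a proximal map, so $\|\widehat\Sigma_n-\widehat\Sigma\|\le\nu$.

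Any multiplier $Z$ for $\widetilde S$ has off-diagonal entries at most $2+\lambda$ in absolute value. It also satisfies $(1-\tau)\operatorname{tr}Z=\langle Z,I-\widehat\Sigma_n\rangle$, whose right side involves only those entries. So the multipliers, and hence $D_1$, are bounded uniformly in the sample. Theorem 4.1(a) gives $r_t\le C/t$.

For large $n$ and $t_0\le t\le t_{\max}$, Lemma D.3 now yields

$$
\|\Sigma^{(t+1)}-\widehat\Sigma_n\|\ge c\,t^{-(1+\beta)/2}-C/t-\nu .
$$

Since $k\ge2$, we have $(1+\beta)/2\le2/3$, so the second term is negligible for $t\ge t_*$. Since $1/(1+\beta)=1-2^{-k}$, a small $c_\delta$ makes the third term negligible and ensures $t\le t_{\max}$. Reducing $c_\delta$ further makes the stated range empty for the remaining small $n$. □

## References

Bauschke, H., Dao, M., Noll, D. and Phan, H. (2016). Proximal point algorithm, Douglas–Rachford algorithm and alternating projections: a case study. *Journal of Convex Analysis* **23**.

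Bien, J. and Tibshirani, R. (2011). Sparse estimation of a covariance matrix. *Biometrika* **98**.

Borwein, J., Li, G. and Tam, M. (2017). Convergence rate analysis for averaged fixed point iterations in common fixed point problems. *SIAM Journal on Optimization* **27**.

Davis, D. and Yin, W. (2016). Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer.

Davis, D. and Yin, W. (2017). Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions. *Mathematics of Operations Research* **42**.

Deng, W. and Yin, W. (2016). On the global and linear convergence of the generalized alternating direction method of multipliers. *Journal of Scientific Computing* **66**.

Drusvyatskiy, D. and Lewis, A. (2011). Generic nondegeneracy in convex optimization. *Proceedings of the American Mathematical Society* **139**.

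Drusvyatskiy, D., Li, G. and Wolkowicz, H. (2017). A note on alternating projections for ill-posed semidefinite feasibility problems. *Mathematical Programming* **162**.

Eckstein, J. and Bertsekas, D. (1992). On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Mathematical Programming* **55**.

Han, D., Sun, D. and Zhang, L. (2018). Linear rate convergence of the alternating direction method of multipliers for convex composite programming. *Mathematics of Operations Research* **43**.

He, B. and Yuan, X. (2012). On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. Technical report, Nanjing University.

Hoffman, A. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* **49**.

Kang, S., Jiang, X. and Yang, H. (2025). Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity. Preprint.

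Liu, H., Wang, L. and Zhao, T. (2014). Sparse covariance matrix estimation with eigenvalue constraints. *Journal of Computational and Graphical Statistics* **23**.

Ochiai, H., Sekiguchi, Y. and Waki, H. (2024). Exact convergence rates of alternating projections for nontransversal intersections. *Japan Journal of Industrial and Applied Mathematics* **41**.

Sturm, J. (2000). Error bounds for linear matrix inequalities. *SIAM Journal on Optimization* **10**.

Tanigawa, S. (2017). Singularity degree of the positive semidefinite matrix completion problem. *SIAM Journal on Optimization* **27**.

Wei, H. and Wolkowicz, H. (2010). Generating and measuring instances of hard semidefinite programs. *Mathematical Programming* **125**.

Xue, L., Ma, S. and Zou, H. (2012). Positive-definite $\ell_1$-penalized estimation of large covariance matrices. *Journal of the American Statistical Association* **107**.

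Zhao, H. and Feng, H. (2026). Convex reparameterization and self-concordant algorithms for multivariate regression with covariance estimation. arXiv:2608.18441.
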